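# AN ELEMENTARY PROOF OF ALMOST EVERYWHERE CONSISTENCY OF THE HERMITE SERIES ESTIMATE FOR DENSITIES IN $L_p$, $p>1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Greblicki and Pawlak showed that the Hermite series estimate of a density $f\in L_p$, $p>1$, is mean square consistent at almost every point if its order $N$ and the sample size $n$ satisfy $N\to\infty$ and $N^{1/2}/n\to0$. We give a simpler proof. One exact formula for the kernel handles both the bias and the variance, and replaces the equiconvergence theorem and the asymptotic theory of Hermite functions. The Carleson–Hunt theorem, which the original argument quotes, is proved as well, by a shortened form of a recent argument of Fragkos and Krause.

**Key words:** density estimate, Hermite series, mean square consistency, Dirichlet kernel, Carleson–Hunt theorem.

## 1. Introduction

This note concerns the convergence, at almost every point, of the Hermite series estimate of a density. Orthogonal series estimates go back to Čencov (1962), and the Hermite one was studied by Schwartz (1967), Bleuez and Bosq (1976) and Walter (1977), among others. Greblicki and Pawlak (1985) established its mean square consistency almost everywhere for all densities in $L_p$, $p>1$, under conditions (1) and (2) below. For the bias they quote Szegö's equiconvergence theorem and the theorem of Carleson (1966) and Hunt (1968). For the variance they quote a local and a global bound on Hermite functions, an asymptotic expansion of the kernel, and Lebesgue's theorem on Fejér means.

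In Sections 3 and 4 we replace all these tools, except the Carleson–Hunt theorem, by one short computation. It shows that the Hermite kernel is a multiple of the Dirichlet kernel plus a remainder which tends to zero boundedly on the whole line. The comparison of the two kernels is classical, see Uspensky (1927) and Sansone (1959), and Muckenhoupt (1970) for general equiconvergence results. Sansone, and later Jaming, Karoui, Kerman and Spektor (2014), insert asymptotic formulas for two Hermite functions into the Christoffel–Darboux formula and estimate the cross terms on bounded intervals. We use a single complex amplitude, obtained by the usual variation of constants, and expand nothing. The form of the Christoffel–Darboux formula that we need is familiar from random matrix theory, see Anderson, Guionnet and Zeitouni (2010, Chapter 3).

A reader who grants the Carleson–Hunt theorem, as the original paper does, can stop after Section 4. That theorem cannot be bypassed, since the consistency theorem implies it, and so we prove it in Section 5. The selection of frequencies and the division of scales into blocks in Lemmas 5 and 6 are due to Fragkos and Krause (2026). What we change is their longest step, their Proposition 1, which needs an iterated stopping time, estimates for maximal singular integrals and a weighted maximal inequality. We work with the dyadic shift of Petermichl (2000), for which this step reduces to a telescoping sum and the John–Nirenberg inequality. The telescoping sum is a discrete version of the convexity argument behind Tanaka's formula for local time.

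## 2. The estimate

Let $X,X_1,\dots,X_n$ be independent random variables with density $f$. The orthonormal Hermite functions are

$$h_k(x)=(-1)^k(2^kk!\sqrt\pi)^{-1/2}\,e^{x^2/2}\frac{d^k}{dx^k}e^{-x^2},$$

and the estimate of order $N=N(n)$ is

$$\hat f(x)=\frac1n\sum_{j=1}^n d_N(x,X_j),\qquad d_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y).$$

The conditions on the order are

$$N(n)\to\infty,\tag{1}$$

$$N^{1/2}(n)/n\to0.\tag{2}$$

About the Hermite functions we use only their normalization, their parity and the following identities, see Szegö (1959, Section 5.5):

$$h_k''=(x^2-2k-1)h_k,\qquad \sqrt{2k+2}\,h_{k+1}=xh_k-h_k',\tag{3}$$

$$2(x-y)d_N(x,y)=\sqrt{2N+2}\,[h_{N+1}(x)h_N(y)-h_N(x)h_{N+1}(y)],\tag{4}$$

$$h_{2m}(0)^2=q_m,\qquad h_{2m+1}'(0)^2=(4m+2)q_m,\qquad q_m=\frac1{4^m\sqrt\pi}\binom{2m}{m}.\tag{5}$$

By Wallis' formula, $\sqrt m\,q_m\to1/\pi$. We write

$$\mu=\sqrt{2N+1},\qquad D_\nu(t)=\frac{\sin\nu t}{\pi t}.$$

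## 3. Lemmas

The proof rests on three lemmas, of which only the first uses properties of Hermite functions.

**Lemma 1.** *Fix $x\in\mathbb R$. For $y\ne x$,*

$$d_N(x,y)=c_ND_\mu(x-y)+r_N(y),$$

*where $c_N\to1$, $r_N(y)\to0$ for each $y$ as $N\to\infty$, and $\sup_{N,y}|r_N(y)|<\infty$.*

**Proof.** Put $h=h_N$ and

$$w(t)=(2\mu)^{-1/2}e^{-i\mu t}\,[h'(t)+i\mu h(t)].$$

Since $h''+\mu^2h=t^2h$,

$$w'=(2\mu)^{-1/2}e^{-i\mu t}\,t^2h,\qquad (|w|^2)'=t^2hh'/\mu.$$

Moreover, $\int h'^2=\mu^2-\int t^2h^2\le\mu^2$, so $\int|hh'|\le\mu$ by the Cauchy–Schwarz inequality. Integrating $(h^2)'$ and $(|w|^2)'$ now gives $h^2\le2\mu$ and $|w(t)|^2\le|w(0)|^2+t^2$.

By (5), $|w(0)|^2$ equals $\mu q_m/2$ for $N=2m$ and $Nq_m/\mu$ for $N=2m+1$, and hence tends to $1/\pi$. Thus, for an absolute constant $B$,

$$|w(t)|\le B+|t|,\qquad \frac{|h(t)|}{\sqrt{2\mu}}\le\min\Big(1,\frac{|w(t)|}{\mu}\Big),\qquad |w'(t)|\le\frac{t^2(B+|t|)}{\mu}.\tag{6}$$

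The last bound shows that $w(x)-w(0)\to0$. Therefore $c_N:=\pi|w(x)|^2\to1$.

Eliminating $h_{N+1}$ from (4) by means of (3), we get

$$\begin{aligned}d_N(x,y)&=\frac{h(x)h(y)}2+\frac{h(x)h'(y)-h'(x)h(y)}{2(x-y)}\\ &=\frac{h(x)h(y)}2+\frac{\operatorname{Im}\big[e^{i\mu(x-y)}w(x)\overline{w(y)}\big]}{x-y}.\end{aligned}$$

If $w(y)$ is replaced by $w(x)$, the last fraction becomes exactly $c_ND_\mu(x-y)$. Using also $|h(x)|/2\le|w(x)|/\sqrt{2\mu}$, we obtain

$$|r_N(y)|\le|w(x)|\left(\frac{|h(y)|}{\sqrt{2\mu}}+\frac{|w(y)-w(x)|}{|y-x|}\right).$$

By (6), the right side is $O(1/\mu)$ uniformly for $y$ in any bounded set. For $|y-x|\ge1$, again by (6), it is at most $(B+|x|)(2+2B+2|x|)$. ∎

**Lemma 2.** *For every density $f$, $E\,d_N^2(x,X)=O(N^{1/2})$ at almost every $x$.*

**Proof.** The distribution function of $X$ has a finite derivative at almost every $x$. At such a point there is an $M$ with $P\{|X-x|<t\}\le Mt$ for all $t>0$. Let $Z=\min(\mu,|X-x|^{-1})$. Lemma 1 gives $|d_N(x,X)|\le C(x)(Z+1)$ almost surely, and

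$$EZ^2=\int_0^\mu2s\,P\{|X-x|<1/s\}\,ds\le2M\mu.\qquad∎$$

**Lemma 3** (Carleson, Hunt). *If $f\in L_1\cap L_p$ is real and $1<p\le2$, then $(D_\nu*f)(x)\to f(x)$ as $\nu\to\infty$ at almost every $x$.*

This lemma is proved in Section 5.

## 4. Consistency

We can now prove the theorem of Greblicki and Pawlak.

**Theorem 1.** *Suppose that the density $f$ belongs to $L_p$ for some $1<p\le\infty$. Under (1) and (2),*

$$E(\hat f(x)-f(x))^2\to0\quad\text{at almost every }x\in\mathbb R.$$

**Proof.** A density in $L_p$ with $p>2$ is also in $L_2$, so we may assume $p\le2$. By Lemma 1,

$$E\hat f(x)=c_N(D_\mu*f)(x)+\int r_N(y)f(y)\,dy.\tag{7}$$

By (1) and dominated convergence, the integral tends to zero. Lemma 3 then gives $E\hat f(x)\to f(x)$ almost everywhere. By Lemma 2 and (2),

$$\operatorname{var}\hat f(x)\le n^{-1}E\,d_N^2(x,X)=O(N^{1/2}/n)\to0$$

almost everywhere. ∎

Conversely, Theorem 1 implies Lemma 3. Indeed, for $N(n)=n$, the theorem and (7) give $D_\nu*f\to f$ almost everywhere along $\nu=\sqrt{2n+1}$. The gaps of this sequence tend to zero and $|D_\nu-D_{\nu'}|\le|\nu-\nu'|/\pi$, so the convergence holds along all real $\nu$. By linearity it extends from densities to $L_1\cap L_p$.

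## 5. Convergence of the Dirichlet integral

In this section $f$ and $p$ are as in Lemma 3. The letters $c$ and $C$ denote positive constants depending at most on $p$.

For an interval $I$, let $I_-$ and $I_+$ be its left and right halves, let $\langle g\rangle_I$ be the mean of $g$ over $I$, and put

$$u_I=1_{I_+}-1_{I_-},\qquad v_I=u_{I_+}-u_{I_-}.$$

The *dyadic subintervals* of $K$ are $K$ itself and the intervals obtained from it by repeated bisection. We use the inequality of John and Nirenberg (1961) in its dyadic form: if $\langle Y\rangle_K=0$ and $\langle|Y-\langle Y\rangle_J|^2\rangle_J\le\sigma^2$ for all dyadic subintervals $J$ of $K$, then $\langle\exp(c|Y|/\sigma)\rangle_K\le C$.

A *grid* $\mathcal G$ is formed by partitioning $\mathbb R$ into half-open intervals of equal length, bisecting all of them a fixed finite number of times, and keeping the intervals of every stage. For $I\in\mathcal G$ and $f_\xi(y)=e^{-i\xi y}f(y)$, define

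$$a_I(\xi)=\tfrac12\big(\langle f_\xi\rangle_{I_+}-\langle f_\xi\rangle_{I_-}\big),\qquad m_I(\xi)=\max_\pm|\langle f_\xi\rangle_{I_\pm}|.$$

We shall bound

$$Tf(x)=\sup_{\xi\in\mathbb R}\Big|\sum_{I\in\mathcal G}a_I(\xi)v_I(x)\Big|$$

and then average over grids. Call $I\in\mathcal G$ *good* if $\langle|f|^p\rangle_I\le1$. In that case $\langle|f|\rangle_I\le1$ and $|a_I(\xi)|\le m_I(\xi)\le2$.

We begin with a single frequency.

**Lemma 4.** *Let $K\in\mathcal G$, $\omega\in\mathbb R$ and $0<\delta\le1$. Let $\mathcal S$ be the family of good $I\subseteq K$ with $m_I(\omega)\le4\delta$. For $x$ outside a set of measure at most $C|K|\exp(-c\delta^{-1/4})$,*

$$\Big|\sum_{I\in\mathcal S,\ |I|\ge\ell}a_I(\omega)v_I(x)\Big|\le\delta^{1/4}\quad\text{for all }\ell>0.\tag{8}$$

**Proof.** Let $\Phi(z)=|z|^2$ for $|z|\le4\delta$, and $\Phi(z)=8\delta|z|-16\delta^2$ otherwise. This function is convex on $\mathbb C$, and $0\le\Phi(z)\le8\delta|z|$. Put $\varphi(I)=|I|\,\Phi(\langle f_\omega\rangle_I)$. The difference

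$$\varphi(I_-)+\varphi(I_+)-\varphi(I)$$

is always nonnegative. For $I\in\mathcal S$ it equals $|I||a_I(\omega)|^2$, by the parallelogram law. Sum these differences over all grid intervals contained in some $J\in\mathcal S$. The sum telescopes, and Jensen's inequality gives

$$\sum_{I\in\mathcal S,\ I\subseteq J}|I||a_I(\omega)|^2\le\int_J\Phi(f_\omega)\le8\delta|J|.$$

The left side is then at most $8\delta|J|$ for an arbitrary interval $J$, as one sees by adding over the maximal members of $\mathcal S$ contained in $J$.

Let $Y=\sum_{I\in\mathcal S}a_I(\omega)v_I$, so that $\langle Y\rangle_K=0$. On a dyadic subinterval $J$ of $K$, the function $Y-\langle Y\rangle_J$ consists of the terms with $I\subseteq J$ and at most one term $\pm a_I(\omega)u_J$, coming from the parent $I$ of $J$. These terms are orthogonal, so

$$\langle|Y-\langle Y\rangle_J|^2\rangle_J\le8\delta+16\delta^2\le24\delta.$$

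The John–Nirenberg inequality yields $\int_K\exp(c|Y|/\sqrt\delta)\le C|K|$.

For $x\in J$ we have $\langle Y\rangle_J=\sum_{I\in\mathcal S,\,|I|\ge4|J|}a_I(\omega)v_I(x)$. Hence (8) holds outside the maximal dyadic subintervals $J$ with $|\langle Y\rangle_J|>\delta^{1/4}$. These are disjoint, and by Jensen's inequality each satisfies

$$|J|\exp(c\delta^{-1/4})\le\int_J\exp(c|Y|/\sqrt\delta).$$

Summing over them completes the proof. ∎

The next lemma shows that few frequencies need to be considered. For $0<\delta\le1$ put

$$\lambda=(4/\delta)^{1/(p-1)},\qquad R=R_\delta=8(4\lambda/\delta)^2.$$

Call a pair $(I,\xi)$ *$\delta$-large* if $I$ is good and $m_I(\xi)>\delta$. Say that $(K,\omega)$ *covers* $(I,\xi)$ if $I\subseteq K$ and $|\xi-\omega||I|\le R$.

**Lemma 5.** *There is a finite family $\mathcal F_\delta$ of $\delta$-large pairs such that every $\delta$-large pair is covered by one of them, and*

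$$\sum_{(K,\omega)\in\mathcal F_\delta}|K|\le R\,\delta^{-2}\|f\|_p^p.\tag{9}$$

**Proof.** Select pairs one at a time, always taking a $\delta$-large pair which is not yet covered and whose interval is as long as possible. It suffices to prove (9) after any finite number of steps. Since the lengths in $\mathcal G$ are bounded below, the process must then stop.

Let $g=f1_{\{|f|\le\lambda\}}$. For a selected pair $(K,\omega)$ we have $\int_K|f-g|\le\lambda^{1-p}|K|=\delta|K|/4$, while $|\int_Vf_\omega|>\delta|K|/2$ for one half $V$ of $K$. Hence a multiple $\phi_{K,\omega}$ of $e^{-i\omega y}1_V(y)$ by a constant of modulus one satisfies

$$\int g\,\phi_{K,\omega}\ge\delta|K|/4.$$

If $(K',\omega')$ is selected later and $K'$ meets $K$, then $K'\subseteq K$ and $|\omega-\omega'|>R/|K'|$. Integrating an exponential over an interval gives

$$\Big|\int\phi_{K,\omega}\overline{\phi_{K',\omega'}}\Big|\le\frac2{|\omega-\omega'|}\le\frac{2|K'|}R.$$

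Let $s(J)$ be the sum of $|K|$ over the selected pairs with $K\subseteq J$. Choose a selected interval $J$ for which $\Lambda=s(J)/|J|$ is greatest, and let $F=\sum\phi_{K,\omega}$, summed over the selected pairs with $K\subseteq J$. Summing over the same pairs, we find

$$\|F\|_2^2\le s(J)+\frac4R\sum s(K)\le s(J)\Big(1+\frac{4\Lambda}R\Big).$$

On the other hand,

$$\big(\delta s(J)/4\big)^2\le\Big|\int gF\Big|^2\le\lambda^2|J|\,\|F\|_2^2.$$

Together these give $\Lambda\le R/8+\Lambda/2$, that is, $\Lambda\le R/4$.

Finally, every selected $K$ has $\langle|f|\rangle_K>\delta/2$, and hence $\langle|f|^p\rangle_K\ge\delta^2/4$. Therefore $s(K)\le R|K|/4\le R\delta^{-2}\int_K|f|^p$. Adding over the maximal selected intervals proves (9). ∎

**Lemma 6.** *For every grid and every $t>0$, $|\{Tf>t\}|\le Ct^{-p}\|f\|_p^p$.*

**Proof.** Let $\delta$ run through $1,\frac12,\frac14,\dots$. Let $\Omega$ be the union of all grid intervals which are not good and of the exceptional sets of Lemma 4 for all $\delta$ and all $(K,\omega)\in\mathcal F_\delta$. The maximal intervals which are not good have total length at most $\|f\|_p^p$. Since $R_\delta$ is a constant times a power of $1/\delta$,

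$$|\Omega|\le\|f\|_p^p\Big(1+C\sum_\delta R_\delta\,\delta^{-2}\exp(-c\delta^{-1/4})\Big)\le C\|f\|_p^p.$$

By homogeneity, it remains to show that $Tf\le C$ outside $\Omega$.

Fix $x\notin\Omega$ and $\xi$. List the grid intervals containing $x$ from the longest to the shortest. All of them are good. Put an interval in the *$\delta$-block* if the running maximum of $m_I(\xi)$, up to and including that interval, lies in $(\delta,2\delta]$. Intervals in no block have $a_I(\xi)=0$.

A nonempty $\delta$-block consists of consecutive intervals $I_0\supset I_1\supset\cdots$ with $m_{I_j}(\xi)\le2\delta$, and the pair $(I_0,\xi)$ is $\delta$-large. Let $(K,\omega)\in\mathcal F_\delta$ cover this pair. For $y\in I_j$ we have $|e^{i\xi(x-y)}-e^{i\omega(x-y)}|\le2^{-j}R$. Hence, for either half $V$ of $I_j$,

$$\big|e^{i\xi x}\langle f_\xi\rangle_V-e^{i\omega x}\langle f_\omega\rangle_V\big|\le2^{1-j}R.\tag{10}$$

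Put $L=\lceil\log_2(R/\delta)\rceil$. For $j\ge L$ the right side of (10) is at most $2\delta\,2^{L-j}$. Thus $m_{I_j}(\omega)\le4\delta$, and $I_j$ belongs to the family $\mathcal S$ of Lemma 4. Bounding each term with $j<L$ by $2\delta$ and using (10) for the others, we get

$$\begin{aligned}\Big|\sum_ja_{I_j}(\xi)v_{I_j}(x)\Big|&\le2\delta L+4\delta+\Big|\sum_{j\ge L}a_{I_j}(\omega)v_{I_j}(x)\Big|\\&\le2\delta L+4\delta+2\delta^{1/4},\end{aligned}$$

because the last sum is a difference of two sums of the form (8). Since $L\le C\log(2/\delta)$, these bounds have a finite sum over $\delta$, which depends only on $p$. ∎

**Proof of Lemma 3.** Let $U$ be an interval of length one. Since $p>1$, Lemma 6 gives, for every grid,

$$\int_UTf\le\int_0^\infty\min\big(1,Ct^{-p}\|f\|_p^p\big)\,dt\le C\|f\|_p.\tag{11}$$

Put $Q(x,y)=\sum_{I\in\mathcal G}|I|^{-1}v_I(x)u_I(y)$. As $f$ is real,

$$\Big|\int Q(x,y)\sin(\nu(x-y))f(y)\,dy\Big|=\Big|\operatorname{Im}\Big[e^{i\nu x}\sum_{I\in\mathcal G}a_I(\nu)v_I(x)\Big]\Big|\le Tf(x).\tag{12}$$

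For an integer $k\ge1$, let $\mathbf A_k$ denote the average over $(\theta,\tau)\in[0,1)^2$ when the grid consists of the intervals

$$2^{k+\theta}\tau+2^{j+\theta}[l,l+1),\qquad j,l\in\mathbb Z,\quad -k\le j<k.$$

The supremum defining $Tf$ may be taken over rational $\xi$, so $Tf$ is jointly measurable in $x,\theta,\tau$.

Let $u=u_{[0,1)}$, $v=v_{[0,1)}$ and $\psi(t)=\int v(z+t)u(z)\,dz$. The function $\psi$ is bounded and vanishes outside $[-1,1]$. It is odd, because $v$ is even and $u$ is odd about $1/2$. Furthermore,

$$\int_0^\infty\psi=\int_0^1v(s)\int_0^su(z)\,dz\,ds=-\int_0^1v(s)\min(s,1-s)\,ds=\frac18.$$

Write $t=x-y\neq0$. Averaged over $\tau$, the intervals of length $\ell$ contribute $\ell^{-1}\psi(t/\ell)$ to $Q(x,y)$. Averaging also over $\theta$ gives

$$\mathbf A_kQ(x,y)=\frac1{\log2}\int_{2^{-k}}^{2^k}\psi(t/\ell)\,\frac{d\ell}{\ell^2}=\frac1{t\log2}\int_{2^{-k}|t|}^{2^k|t|}\psi(s)\,ds.$$

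This is bounded in modulus by $C/|t|$ and tends to $1/(8t\log2)$ as $k\to\infty$. Since $|\sin\nu t|\le\nu|t|$ and $f\in L_1$, we may average (12) and use dominated convergence to obtain

$$\sup_{\nu>0}|(D_\nu*f)(x)|\le C\liminf_{k\to\infty}\mathbf A_kTf(x).$$

Fatou's lemma, Fubini's theorem and (11) now give

$$\int_U\sup_{\nu>0}|D_\nu*f|\le C\|f\|_p.\tag{13}$$

If $g$ is real, smooth and compactly supported, then $D_\nu*g\to g$ everywhere, by Fourier inversion. Applying (13) to $f-g$, we get

$$\int_U\limsup_{\nu\to\infty}|D_\nu*f-f|\le(C+1)\|f-g\|_p.$$

The right side can be made arbitrarily small, and $U$ is arbitrary. ∎
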